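# Optimizing F-Measures: When Do the Two Approaches Predict the Same Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

An F-measure can be optimized by empirical utility maximization (EUM), which scores a classifier through its average confusion matrix, or by the decision-theoretic approach (DTA), which maximizes the expected score on a given test set. The two are known to achieve similar scores on large test sets. We ask when they predict identical labels. For independent labels, we show that every DTA-optimal prediction for $F_\beta$ is exactly the EUM optimum on the test instances for a nearby $F_\alpha$. If $m$ is the expected number of positives and $\beta\le 5/2$, then $\alpha^2/\beta^2$ lies between $1-3/m$ and $1+1/m$, and both constants are sharp. Optimal predictions never split ties and are nested in $\beta$. We then give a closed-form choice of $\alpha$. For every distribution of i.i.d. test data, the resulting linear time algorithm agrees with DTA on all test instances simultaneously, with probability tending to one. Without the correction, and under a density condition, the number of disagreements has a Poisson limit.

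## 1. Introduction

F-measures combine precision and recall, and are widely used when the class of interest is rare. They do not decompose over instances, so the best label for one instance can depend on the rest of the test set.

Ye et al. (2012) distinguished two ways of optimizing them. EUM selects the instance classifier with the best F-measure on a sample or distribution. Its optimum thresholds the probability of being positive, and the threshold solves a scalar equation (Zhao et al., 2013; Lipton et al., 2014). DTA selects the labeling of the test set with the highest expected F-measure. For independent labels, Lewis (1995) showed that this labeling accepts the $k$ most probable instances for some $k$, and Ye et al. computed the best $k$ for $n$ instances in $O(n^2)$ time when $\beta^2$ is rational. They also proved that the two approaches have asymptotically equal scores, provided DTA may not separate instances of equal probability.

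Later comparisons have also concerned scores. Dembczyński et al. (2017) bounded the gap at rate $n^{-1/2}$, up to logarithms, for a class of metrics. They also used a second-order expansion to approximate the DTA score within $O(n^{-3/2})$. Schultheis et al. (2023) studied the approximation that replaces test labels by their probabilities, and Kotłowski et al. (2026) obtained $n^{-1/2}$ rates against both benchmarks online. In segmentation, where $F_1$ is the Dice score, Dai & Li (2023) gave a one-sided test that limits the search for $k$. Wang & Dai (2025) gave a ratio approximation with score error $O(1/m)$, where $m$ is the expected number of positives.

These results do not identify the optimal labels. Near the optimum, changing one label typically changes the expected score by only $O(n^{-2})$, which is below all of the errors above.

In this paper, we compare the labels themselves. In Section 2, we show that on every finite test set, DTA is exactly EUM on that test set after $m$ is shifted by a bounded amount. For $\beta\le 5/2$, the sharp range of the shift is $(-3,1)$. We also show that the restriction on ties is never needed, and that increasing $\beta$ never removes an instance from the optimal prediction.

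In Section 3, we give a formula for the shift. Our main result is that this formula recovers the entire DTA-optimal prediction with probability tending to one, with no density or margin assumption. We also find the limit law of the number of labels on which any fixed shift differs from DTA. Section 4 works out two examples.

## 2. Theoretical Analysis

Fix a test set whose labels $y_1,\dots,y_n$ are independent given the instances. Let $p_i$ be the probability that $y_i=1$, sorted so that $p_1\ge\dots\ge p_n$. Write $[k]=\{1,\dots,k\}$ and, for $\beta\in(0,\infty)$,

$$h=\beta^{-2},\qquad \mu_k=\sum_{i\le k}p_i,\qquad v_k=\sum_{i\le k}p_i(1-p_i),\qquad m=\mu_n,\qquad V=v_n .$$

We assume $m>0$. A prediction is the set $S\subseteq[n]$ of instances labeled positive. It is *optimal* if it maximizes the expectation of

$$F_\beta(S,\mathbf y)=\frac{(1+\beta^2)\sum_{i\in S}y_i}{|S|+\beta^2\sum_i y_i}.$$

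Let $f_{\beta;k}=\mathrm E\,F_\beta([k],\mathbf y)$. The empty prediction scores $0$. Under the other common convention, $0/0=1$, our results describe the best nonempty prediction, and the empty one has expected score at most $e^{-m}$. Proofs are given in the appendix.

### 2.1. EUM on the Test Set

Consider the distribution that picks a test instance uniformly and draws its label. Under this distribution, the $F_\alpha$-measure of the classifier accepting $S$ is

$$\hat F_\alpha(S)=\frac{(1+\alpha^2)\sum_{i\in S}p_i}{|S|+\alpha^2m}.$$

To describe its maximizers, define

$$c(t)=h\sum_{j}\Big(\frac{p_j}{t}-1\Big)_+-m,\qquad c_i=c(p_i),\qquad S(a)=\{i: c_i<a\}, \tag{1}$$

with $c_i=\infty$ if $p_i=0$. On $(0,p_1]$, the function $c$ decreases continuously and strictly from $\infty$ to $-m$. For $a>-m$, let $\tau_a$ solve $c(\tau_a)=a$, so that $S(a)=\{i:p_i>\tau_a\}$. The following is the known threshold characterization of EUM (Zhao et al., 2013; Lipton et al., 2014), in our notation.

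**Lemma 1.** *Let $a>-m$ and $\alpha^2=\beta^2(1+a/m)$. Then $S(a)$ maximizes $\hat F_\alpha$. It is the only maximizer if no $c_i$ equals $a$.*

Since $\alpha^2m=\beta^2(m+a)$, we call $a$ the *shift*: it is a number of fictitious positives added to the denominator. Replacing labels by their probabilities gives $S(0)$. The rule of Wang & Dai (2025) is $S(1)$ with $\beta=1$, up to tie-breaking.

### 2.2. Ties and Monotonicity in DTA

The sets $S(a)$ treat equal probabilities equally, and they grow as recall receives more weight. Neither property is evident for DTA. Indeed, Ye et al. (2012, Theorem 8) impose the first as a constraint and remark that optimal predictions may violate it. We show that they cannot.

**Theorem 2.** *If $S^*$ is optimal, $i\in S^*$ and $j\notin S^*$, then $p_i>p_j$.*

The constraint can therefore be dropped from their theorem. The second property also holds, although $f_{\beta;k}$ need not be unimodal in $k$ (Section 4.1).

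**Theorem 3.** *If $1\le k<n$ and $p_{k+1}>0$, then $f_{\beta;k+1}/f_{\beta;k}$ is strictly increasing in $\beta$. Consequently, for $\beta<\beta'$, every optimal prediction for $F_\beta$ is contained in every optimal prediction for $F_{\beta'}$.*

Thus, as $\beta$ varies, the two approaches move along the same chain of sets in the same direction. We next bound how far apart they can be.

### 2.3. An Exact Equivalence Result

Fix $1\le k<n$ with $p_{k+1}>0$. Let $M_i=\sum_{j\ne i}y_j$ and $Z_i=kh+1+M_i$, and put

$$J_k=\sum_{i\le k}\frac{p_i}{\mu_k}\,\mathrm E\frac1{Z_i(Z_i+h)},\qquad \gamma_k=\frac1{J_k}\,\mathrm E\frac1{Z_{k+1}+h}-kh-m .$$

Let $C_\beta=3$ for $\beta\le5/2$, and $C_\beta=11/3$ otherwise.

**Lemma 4.** *We have*

$$f_{\beta;k+1}-f_{\beta;k}=(1+h)\,p_{k+1}J_k\,(\gamma_k-c_{k+1}), \tag{2}$$

*and $-C_\beta<\gamma_k<1$.*

So the randomness of the labels affects the decision to accept one more instance only through $\gamma_k$, whose range does not depend on the test set.

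**Theorem 5.** *(a) Every optimal prediction equals $S(a)$ for some $a$ with $\max(-C_\beta,-m)<a<1$. Moreover, it is the unique maximizer of $\hat F_\alpha$ for some $\alpha>0$ with*

$$1-\frac{C_\beta}{m}<\frac{\alpha^2}{\beta^2}<1+\frac1m .$$

*(b) For every $\beta$, part (a) fails if the upper limit $1$ on the shift is lowered, or if $C_\beta$ is replaced by a number below $3$. For sufficiently large $\beta$, it also fails if $C_\beta$ is replaced by $3$.*

The range $(-3,1)$ is therefore sharp for $F_{1/2}$, $F_1$ and $F_2$. For these measures, DTA accepts every instance with $c_i\le-3$ and rejects every instance with $c_i\ge1$, however rare the positive class is. For comparison, the test of Dai & Li (2023) for $F_1$ rejects when $c_i\ge n-m$ and gives no criterion for acceptance. The theorem also shows that the output of Wang & Dai (2025) always contains the optimal prediction.

## 3. Algorithms

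Theorem 5 shows that a correct shift exists. We now compute one, and then measure the effect of using another.

### 3.1. A Linear Time Algorithm

We use a second-order expansion, as Dembczyński et al. (2017) did for the score, but apply it to $\gamma_k$.

**Lemma 6.** *With an implied constant depending only on $\beta$,*

$$\gamma_k=\frac{2v_k}{\mu_k}-1+p_{k+1}-\frac{2V}{kh+m}+O\Big(\frac1m\Big).$$

Algorithm 1 evaluates this expression at the unshifted solution, with $\tau_0$ in place of $p_{k+1}$, and then thresholds once more.

> **Algorithm 1.** Corrected thresholding
>
> 1. Compute $\tau_0$ and $k=|S(0)|$. If $m\le3$, return $S(0)$.
> 2. Set $\hat a\leftarrow 2v_k/\mu_k-1+\tau_0-2V/(kh+m)$.
> 3. Return $S(\hat a)$.

Since $0\le v_k/\mu_k\le1-\tau_0$ and $V\le m$, we have $-3<\hat a<1$. The algorithm takes $O(n)$ arithmetic operations and comparisons, without sorting. To find $\tau_a$, evaluate $c$ at the median of the undecided probabilities. This decides half of them, and the accepted ones are kept only as a count and a sum.

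Now suppose that the $p_i$, before sorting, are i.i.d. with law $Q$ on $[0,1]$ and mean $\pi_1>0$. For i.i.d. test data, $Q$ is the law of $P(1|X)$.

**Theorem 7.** *For every $\beta$ and every such $Q$, the probability that the optimal prediction is unique and equals the output of Algorithm 1 tends to $1$ as $n\to\infty$.*

The law $Q$ may have atoms, a singular part, or an unbounded density at the threshold. The main difficulty is that arbitrarily many instances can then have $c_i\in(-3,1)$, and all of them must be labeled correctly. The proof shows that when many instances lie near the threshold, their own randomness perturbs it enough to make a near tie unlikely.

The $p_i$ need not be the true probabilities. If they come from a fixed estimated model, the theorem says that Algorithm 1 reproduces the prediction that DTA makes with that model. This agrees with two experimental findings of Ye et al. (2012). DTA adapts to a change in $P(X)$, since its threshold is fitted to the test instances. It is sensitive to misspecification, since the fit uses the model's probabilities in place of observed labels.

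### 3.2. Necessity of the Correction

Let $p\sim Q$. The population threshold $\tau$ of EUM is the solution of $h\,\mathrm E(p-\tau)_+=\pi_1\tau$. For $t$ near $\tau$, define

$$\Gamma(t)=\frac{2\,\mathrm E[p(1-p);\,p>t]}{\mathrm E[p;\,p>t]}-1+t-\frac{2\,\mathrm E[p(1-p)]}{\pi_1+hQ(p>t)}. \tag{3}$$

**Theorem 8.** *Suppose that near $\tau$, $Q$ has a density $\varphi$ that is continuous and positive at $\tau$. Let*

$$a^*=\Gamma(\tau),\qquad \Lambda=\frac{\tau\varphi(\tau)}{\pi_1+hQ(p>\tau)} .$$

*(a) For each fixed $a$, the number of instances on which $S(a)$ differs from the optimal prediction converges in law to a Poisson variable with mean $\Lambda|a-a^*|$.*

*(b) For the population rule $\{i:p_i>\tau\}$, this number tends to infinity in probability.*

Thus only one fixed shift recovers DTA, and it depends on the distribution.

## 4. Examples

Both examples use $\beta=1$.

### 4.1. Three Instances

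For probabilities $(1,3/7,3/7)$, the values $f_{1;1},f_{1;2},f_{1;3}$ are $73/98$, $538/735$ and $181/245$, or about $0.745$, $0.732$ and $0.739$. The sequence is not unimodal, and splitting the tie is the worst of the three choices. Here $c_2=c_3=-11/21$. Hence $S(0)$ accepts all three instances, while DTA accepts only the first, as does $S(-1)$.

### 4.2. Uniform Probabilities

If $Q$ is uniform on $[0,1]$, then

$$\tau=\frac{3-\sqrt5}{2},\qquad \Lambda=\frac{2\tau}{\sqrt5},\qquad a^*=\frac{4\tau}{3\sqrt5}-1+\tau\approx-0.390,$$

and $\Lambda|a^*|=2/15$. Theorems 7 and 8 give the following limits.

| Rule | Limiting probability of matching DTA on every instance |
|---|---|
| Population threshold $\tau$ | $0$ |
| $S(1)$ | $e^{-\Lambda-2/15}\approx0.62$ |
| $S(0)$ | $e^{-2/15}\approx0.88$ |
| Algorithm 1 | $1$ |

## 5. Conclusion

We showed that the two approaches are related exactly at the level of labels. DTA is EUM on the test set with a bounded shift in the number of positives, and an explicit shift recovers it on large i.i.d. test sets from any distribution.

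Several questions remain. For $\beta>5/2$, we have only placed the best constant $C_\beta$ between $3$ and $11/3$. Theorem 7 holds for each fixed distribution and gives no rate. It would also be useful to know which other metrics, and which kinds of label dependence, admit an exact equivalence.

## Appendix. Proofs

Instances with $p_i=0$ affect no label count, and accepting one strictly lowers any positive expected score. We therefore discard them when working with a fixed test set. Let $G_i(s)=\prod_{j\ne i}(1-p_j+p_js)$ and $g_k=f_{\beta;k}/(1+h)$. Conditioning on $y_i=1$ gives

$$g_k=\sum_{i\le k}p_i\,\mathrm E\frac1{Z_i}=\sum_{i\le k}p_i\int_0^1s^{kh}G_i(s)\,ds. \tag{4}$$

With $Z_i=kh+1+M_i$ in both lines, and $g_0=0$, it follows that

$$g_{k+1}-g_k=p_{k+1}\mathrm E\frac1{Z_{k+1}+h}-h\sum_{i\le k}p_i\,\mathrm E\frac1{Z_i(Z_i+h)}, \tag{5}$$

$$g_k-g_{k-1}=p_k\mathrm E\frac1{Z_k-h}-h\sum_{i\le k}p_i\,\mathrm E\frac1{Z_i(Z_i-h)}. \tag{6}$$

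If $|S|=k$, replacing $i\in S$ by $j\notin S$ changes the expected score by

$$(1+h)(p_j-p_i)\,\mathrm E\Big[\Big(kh+1+\sum_{l\ne i,j}y_l\Big)^{-1}\Big].$$

This gives Lewis's principle: after reordering ties, each optimal prediction is $[k]$ for some $k\ge1$.

### Proof of Lemma 1

The equation $c(\tau_a)=a$ reads $\sum_j(p_j-\tau_a)_+=\tau_a\alpha^2m$. Hence $\sum_{i\in S}p_i\le\tau_a(|S|+\alpha^2m)$ for all $S$. Equality holds exactly when $\{i:p_i>\tau_a\}\subseteq S\subseteq\{i:p_i\ge\tau_a\}$. ∎

### Proof of Theorem 2

Suppose $[k]$ is optimal and $p_k=p_{k+1}=p$. If $p=1$, accepting instance $k+1$ strictly increases the score in every outcome. So $0<p<1$. The variables $Z=Z_k$ and $Z_{k+1}$ then have the same nondegenerate law. Let

$$\rho=\frac{\mathrm E[1/(Z-h)]}{\mathrm E[1/(Z+h)]},\qquad \chi(z)=\frac1{z-h}-\frac{\rho}{z+h}\quad(z>h).$$

The function $\chi$ is positive below some $z_0$ and negative above it. Since $\mathrm E\chi(Z)=0$, the variable $Z$ takes values on both sides of $z_0$.

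For $i<k$, let $b_j=\mathrm P(\sum_{l\ne i,k}y_l=j)$. As a convolution of Bernoulli laws, this sequence is log-concave with no internal zeros. Since $p\le p_i$, the ratio

$$\frac{\mathrm P(M_i=j)}{\mathrm P(M_k=j)}=\frac{(1-p)b_j+pb_{j-1}}{(1-p_i)b_j+p_ib_{j-1}}\in[0,\infty]$$

is nonincreasing on the union of the two supports. Thus, for every $i\le k$, the function $w(z)=\mathrm P(Z_i=z)/(z\,\mathrm P(Z=z))$ is nonincreasing. Let $w_0<\infty$ be its value at the largest support point of $Z$ below $z_0$. Then

$$\mathrm E\frac{\chi(Z_i)}{Z_i}=\sum_z\chi(z)\Big(\frac{\mathrm P(Z_i=z)}z-w_0\mathrm P(Z=z)\Big)\ge0,$$

because every term is nonnegative. For $i=k$ the inequality is strict, since $w(z)=1/z$. Using optimality in (6) and then in (5), we get

$$p\,\mathrm E\frac1{Z-h}\ \ge\ h\sum_{i\le k}p_i\mathrm E\frac1{Z_i(Z_i-h)}\ >\ \rho h\sum_{i\le k}p_i\mathrm E\frac1{Z_i(Z_i+h)}\ \ge\ \rho p\,\mathrm E\frac1{Z+h}.$$

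The two ends are equal, a contradiction. ∎

### Proof of Theorem 3

For $\kappa\in[k,k+1]$, put $\omega_i=1$ for $i\le k$ and $\omega_{k+1}=\kappa-k$. Let

$$\Psi(s)=\sum_{i\le k+1}\omega_ip_iG_i(s),\qquad g(\kappa)=\int_0^1s^{\kappa h}\Psi(s)\,ds.$$

By (4), $g$ interpolates between $g_k$ and $g_{k+1}$. It suffices to show that $\partial_\kappa\log g$ is strictly decreasing in $h$.

Put $b=\kappa h$, and let $s$ be random with density $\nu(s)\propto s^b\Psi(s)$ on $(0,1)$. With $\sigma(s)=\kappa p_{k+1}G_{k+1}(s)/\Psi(s)$, we have $\kappa\,\partial_\kappa\log g=\mathrm E\sigma+b\,\mathrm E\log s$. For fixed $\kappa$, the derivative of this in $b$ is

$$\operatorname{Cov}(\sigma,\log s)+b\operatorname{Var}(\log s)+\mathrm E\log s. \tag{7}$$

We bound the three terms in turn.

*First term.* Let $q_i=p_is/(1-p_i+p_is)$ and $q=q_{k+1}$. Put $A=\sum\omega_iq_i/\kappa$ and $B=\sum\omega_iq_i^2/\kappa$. Then $\sigma=q/A$ and $sq_i'=q_i(1-q_i)$, so $s\sigma'=\sigma(B/A-q)$. Averaging $(q_i-q)(1-q_i)\ge0$ gives $B\le A(1+q)-q$. Hence $s\sigma'\le\sigma(1-\sigma)\le1/4$. So $\frac14\log s-\sigma$ is nondecreasing, and

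$$\operatorname{Cov}(\sigma,\log s)\le\tfrac14\operatorname{Var}(\log s).$$

*Second term.* We use a variance bound of Brascamp–Lieb type, proved directly. At nonreal $s$, the quantity

$$\frac{\Psi(s)}{\prod_j(1-p_j+p_js)}=\sum_i\frac{\omega_i}{s+(1-p_i)/p_i}$$

has nonzero imaginary part. So all roots of $\Psi$ are real, and they are nonpositive because its coefficients are nonnegative. It follows that $(1-s)\Psi'/\Psi$ is nonincreasing on $(0,1)$.

Let $\eta=1-(1-s)(b/s+\Psi'/\Psi)$. Then $\eta+b/s$ is nondecreasing, and $((1-s)\nu)'=-\eta\nu$. Since $b>0$, integration by parts has no boundary terms, and gives $\mathrm E\eta=0$ and $\mathrm E[s\eta]=\mathrm E[1-s]$. Applying $(\log s-\log t)^2\le(s-t)^2/(st)$ to two independent copies, we obtain

$$b\operatorname{Var}(\log s)\le\operatorname{Cov}(s,-b/s)\le\operatorname{Cov}(s,\eta)=\mathrm E[1-s].$$

*Third term.* The density $\nu$ is a mixture of densities $zs^{z-1}$ with $z\ge1$. Under such a density, $-\log s$, $1-s$ and $\log^2s$ have means $1/z$, $1/(z+1)$ and $2/z^2$. Since $1/z-1/(z+1)\ge1/(2z^2)$,

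$$-\mathrm E\log s\ \ge\ \mathrm E[1-s]+\tfrac14\mathrm E\log^2s\ >\ \mathrm E[1-s]+\tfrac14\operatorname{Var}(\log s).$$

So (7) is negative, which proves the first claim.

Now let $[k]$ and $[k']$ be optimal for $\beta$ and $\beta'>\beta$. If $k'<k$, then

$$1\le f_{\beta;k}/f_{\beta;k'}<f_{\beta';k}/f_{\beta';k'}\le1,$$

which is impossible. By Theorem 2, neither set depends on how ties are ordered, so they are nested. ∎

### Proof of Lemma 4

Identity (2) follows from (5) and $c_{k+1}=h\mu_k/p_{k+1}-kh-m$.

*Upper bound.* For $i\le k$, the variable $Z_i$ is stochastically at most $Z=Z_{k+1}$. Decreasing functions of $Z$ are nonnegatively correlated, so Jensen's inequality gives

$$J_k\ge\mathrm E\frac1{Z(Z+h)}\ge\frac1{\mathrm EZ}\,\mathrm E\frac1{Z+h}.$$

Hence $\gamma_k\le\mathrm EZ-kh-m=1-p_{k+1}<1$.

*Lower bound.* We first treat a Poisson variable $N$ with mean $\lambda\ge0$. Let

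$$\phi(j)=\frac1{(j+1+h)(j+1+2h)},\qquad R(\lambda)=\frac{\mathrm E[1/(N+2+2h)]}{\mathrm E\phi(N)}.$$

The Chen–Stein identity $\lambda\mathrm E\phi(N)=\mathrm E[N\phi(N-1)]$ gives $(R(\lambda)-\lambda-h+2)\,\mathrm E\phi(N)=\mathrm E\psi(N)$, where

$$\begin{aligned}\psi(j)&=\frac1{j+2+2h}+(2-h)\phi(j)-\frac j{(j+h)(j+2h)}\\&=\phi(j)\,\frac{4hj^2+(13h^2+7h-2)j+10h^2(1+h)}{(j+h)(j+2h)(j+2+2h)}.\end{aligned}$$

For integers $j\ge0$, the last numerator is at least $(13h-2)(h+1)j$. This is nonnegative when $\beta\le5/2$. For any $\beta$, the numerator is positive at $j=0$ and at least $-2j$ for $j\ge1$, so $\psi\ge-\frac23\phi$. In both cases,

$$R(\lambda)\ge\lambda+h+1-C_\beta. \tag{8}$$

To transfer this bound, fix $i\le k$ and take $\lambda=m-p_i+(k-1)h$. The function $w(s)=s^{(k-1)h}G_i(s)e^{\lambda(1-s)}$ is nondecreasing on $(0,1)$, since

$$\frac{w'}{w}=\frac{(k-1)h}s+\sum_{j\ne i}\frac{p_j}{1-p_j+p_js}-\lambda\ge0.$$

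By the definition of $R$, the function

$$\chi(s)=s^he^{-\lambda(1-s)}\Big(s^{h+1}-R(\lambda)\frac{1-s^h}h\Big)$$

has integral zero on $(0,1)$. It changes sign once, from negative to positive. Therefore $\int_0^1w\chi\ge0$, that is,

$$\int_0^1s^{kh+h+1}G_i(s)\,ds\ \ge\ R(\lambda)\,\mathrm E\frac1{Z_i(Z_i+h)}.$$

On $(0,1)$ we have $G_{k+1}/G_i=(1-p_i+p_is)/(1-p_{k+1}+p_{k+1}s)>s$. So the left side is less than $\mathrm E[1/(Z_{k+1}+h)]$. By (8), $R(\lambda)\ge kh+m-C_\beta$. Averaging over $i$ with weights $p_i/\mu_k$ gives $\gamma_k>-C_\beta$. ∎

### Proof of Theorem 5

(a) Let $[k]$ be optimal, and put $c_{n+1}=\infty$. Theorem 2 gives $c_k<c_{k+1}$. By Lemma 4, $c_k\le\gamma_{k-1}<1$ if $k>1$, while $c_1=-m<1$. Similarly, $c_{k+1}\ge\gamma_k>-C_\beta$ if $k<n$. So the intervals $(c_k,c_{k+1})$ and $(-C_\beta,1)$ intersect. Any $a$ in both exceeds $-m$, equals no $c_i$, and has $S(a)=[k]$. Now apply Lemma 1.

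(b) For the upper limit, take probabilities $(\epsilon,\theta\epsilon)$ with $h/(1+h)<\theta<1$. As $\epsilon\to0$,

$$\frac{g_2}{g_1}\to\frac{(1+\theta)(1+h)}{1+2h}>1,\qquad c_2\to h\Big(\frac1\theta-1\Big).$$

So both instances are accepted and the shift must exceed $c_2$, which can be arbitrarily close to $1$.

For the lower limit, fix $a_0\in(-4,0)$ and $\lambda>3$. Take $p_1=1$, $p_2=p$, and $L$ further instances of probability $\lambda/L$, where $p\in(0,1)$ solves

$$h(1/p-1)-1-p-\lambda=a_0.$$

Note that $p\le h/(\lambda-3)$. For large $L$, we have $c_2=a_0$ and $c_3>1$. If also $\gamma_1<a_0$, then Lemma 4 shows that $[1]$ is optimal, so the shift is at most $a_0$.

By Lemma 6, which is proved independently below, $\gamma_1\to-3$ as $L\to\infty$ and then $\lambda\to\infty$. This handles every $a_0\in(-3,0)$.

Finally, fix $\lambda=16$, and let $L\to\infty$ and then $h\to0$. With $N$ Poisson of mean $\lambda$, the quantity $\gamma_1$ tends to

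$$\gamma=\frac{\mathrm E[1/(N+2)]}{\mathrm E[1/(N+1)^2]}-1-\lambda.$$

The Chen–Stein identity gives

$$(\gamma+3)\,\mathrm E\frac1{(N+1)^2}=e^{-\lambda}\Big(\frac52-\sum_{j\ge1}\frac{2\lambda^j}{j!\,j(j+1)^2(j+2)}\Big)<e^{-\lambda}\Big(\frac52-\frac\lambda6\Big)<0.$$

By Lemma 4, $\gamma\ge-11/3$. Choosing $a_0\in(\gamma,-3)$ proves the last claim. ∎

### Proof of Lemma 6

By Lemma 4, both $\gamma_k$ and the main term are bounded, so we may assume that $m$ is large. Let $D=kh+m$ and $\delta=h/D$, and write $Z_i=D(1+u_i)$. The third and fourth central moments of $M_i$ are $O(m)$ and $O(m^2)$. Thus

$$\mathrm Eu_i=\frac{1-p_i}D,\qquad \mathrm Eu_i^2=\frac V{D^2}+O(D^{-2}),\qquad \mathrm Eu_i^3,\ \mathrm Eu_i^4=O(D^{-2}).$$

Expand $1/(1+u+\delta)$ and $1/((1+u)(1+u+\delta))$ to third order in $(u,\delta)$. For $u\ge-1/2$, the remainders are $O(u^4+\delta^4)$. The event $u_i<-1/2$ has probability at most $e^{-D/8}$ by Chernoff's bound, and on it the remainders are $O(D^2)$ because $Z_i\ge1$. Therefore

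$$D\,\mathrm E\frac1{Z_{k+1}+h}=1-\frac{1-p_{k+1}+h}D+\frac V{D^2}+O(D^{-2}),$$

$$D^2J_k=1-\frac{2v_k/\mu_k+h}D+\frac{3V}{D^2}+O(D^{-2}).$$

The quotient of the left sides is $1+\gamma_k/D$. Since $V\le m\le D$, dividing the right sides proves the claim. ∎

### Proof of Theorem 7

We use the Chebyshev, Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. We also use the following form of the Littlewood–Offord inequality of Erdős (1945). If $\varepsilon_1,\dots,\varepsilon_R$ are independent fair signs and $|b_j|\ge d>0$, then for every interval $J$,

$$\mathrm P\Big(\sum_j\varepsilon_jb_j\in J\Big)\le\frac{C(1+|J|/d)}{\sqrt{R+1}}, \tag{9}$$

with an absolute constant $C$.

*Setup.* Let $\xi_t(p)=h(p/t-1)_+-p$, so that $c(t)=\sum_j\xi_t(p_j)$. The function $t(\mathrm E\xi_t+\pi_1)=h\mathrm E(p-t)_+$ is nonincreasing. Hence, for $t\in(0,1]$, the mean $\mathrm E\xi_t$ has the sign of $\tau-t$, and $|\mathrm E\xi_t|\ge\pi_1|t-\tau|$. The equation for $\tau$ gives $Q(p>\tau)>0$. Together with $(p-\tau)_+\le p(1-\tau)$, it also gives $\tau<h$.

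Fix a compact neighborhood $U\subset(0,h)$ of $\tau$ with $Q(p>\max U)>0$. For $t\in U$, the function $\xi_t(p)$ is bounded and Lipschitz in $t$. It is affine in $p$ on each side of $t$, with slopes $-1$ and $h/t-1$. Both slopes are bounded away from zero.

Fix $K\ge1$ and an integer $L\ge6$. Constants $C$ may depend on $Q$ and $\beta$, and constants $C'$ also on $K$ and $L$. Let

$$I=\{t:|c(t)|\le4\},\qquad W=\{i:p_i\in I\}.$$

With probability tending to one, $m\ge n\pi_1/2>4$. Then $I$ is an interval containing $\tau_0$. Its length is at most $8/m$, because $t(c(t)+m)$ is nonincreasing. By Chebyshev's inequality at $\tau\pm K/\sqrt n$, the interval $I$ lies strictly between these two points, except with probability $C/K^2+o(1)$.

By (2), it suffices to show that $\gamma_k-c_{k+1}$ and $\hat a-c_{k+1}$ have the same nonzero sign for all $k\ge1$ with $p_{k+1}>0$. Indeed, $f_{\beta;k}$ then increases strictly up to $k=|S(\hat a)|$ and decreases strictly afterwards. Since $|\gamma_k|,|\hat a|<4$, only the case $k+1\in W$ needs attention.

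If $\tau$ is outside the support of $Q$, then $W$ is empty with probability tending to one, and we are done. Otherwise $\xi_\tau(p)$ has positive variance, because it has mean zero and $\xi_\tau(\tau)\ne0$. The Berry–Esseen inequality then gives, uniformly for $t$ near $\tau$, for $l\in\{n-1,n\}$ and for intervals $J$,

$$\mathrm P\Big(\sum_{j=1}^l\xi_t(p_j)\in J\Big)\le\frac{C(1+|J|)}{\sqrt n}. \tag{10}$$

In (10) and in the other probability estimates, the $p_j$ are unsorted.

*Step 1: avoiding the heaviest cells.* Split $[\tau-K/\sqrt n,\tau+K/\sqrt n)$ into $L$ equal half-open cells. Call five cells of largest $Q$-mass *heavy*, and the others *light*. Let $q$ be the smallest mass of a heavy cell. Some heavy cell does not contain $\tau$, so

$$q\le Q\big(0<|p-\tau|\le K/\sqrt n\big)\to0.$$

If $I$ meets a cell with midpoint $t$, then $|c(t)|\le4+CK\sqrt n/L$. By (10), $I$ meets a heavy cell with probability at most $CK/L+o(1)$.

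Conditioning on $p_i$ and using (10) again, the expected number of $i$ with $p_i$ in a light cell and $|c_i|\le4$ is at most $CLq\sqrt n=o(\sqrt n)$.

Let $\Gamma_n$ be (3) with $Q$ replaced by the empirical law of the $p_j$, so that $\hat a=\Gamma_n(\tau_0)$. The integrands in (3) have uniformly bounded variation, and the denominators are bounded below on $U$. By DKW, $\sup_U|\Gamma_n-\Gamma|\le CK/\sqrt n$ for large $n$, except with probability $2e^{-2K^2}$.

Hence, outside an event of probability $C/K^2+CK/L+o(1)$, the following all hold: $m\ge n\pi_1/2$, the interval $I$ is covered by light cells, $|W|\le\sqrt n$, and $\sup_U|\Gamma_n-\Gamma|\le CK/\sqrt n$.

*Step 2: reducing to near ties.* Assume these four properties, and let $i=k+1\in W$ in sorted order. The sets $[k]$, $\{j:p_j>p_i\}$ and $S(0)$ differ only within $W$. Also $|p_i-\tau_0|\le8/m$, and $\sum_{j\in S(0)}p_j\ge\tau_0m/h$ is of order $n$. By Lemma 6, the numbers $\gamma_k$, $\Gamma_n(p_i)$ and $\hat a$ therefore differ by at most $C/\sqrt n$. So $\gamma_k$ and $\hat a$ both lie within $A/\sqrt n$ of $\Gamma(p_i)$, for a constant $A$ depending only on $Q$, $\beta$ and $K$.

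The required signs thus agree unless some $i$ is *bad*, meaning that $p_i$ is in a light cell and $|c_i-\Gamma(p_i)|\le A/\sqrt n$.

*Step 3: excluding near ties.* If $q=0$, then almost surely no $i$ is bad. So suppose that $q>0$ for infinitely many $n$, and consider only those $n$. We claim that for $t$ in a light cell and any interval $J$ of length $2A/\sqrt n$,

$$\mathrm P\Big(\sum_{j=1}^{n-1}\xi_t(p_j)\in J\Big)\le\frac{C'}{n\sqrt q}. \tag{11}$$

Under our supposition, $\tau$ is an accumulation point of the support of $Q$. Fix two disjoint closed intervals $H,H'$ lying strictly on the same side of $\tau$, each of mass at least some $r>0$. For large $n$, they are disjoint from all cells. Next, three of the heavy cells lie on the same side of $t$. The outer two of these, $B$ and $B'$, are separated by at least one cell width.

Writing $Q_E$ for $Q$ conditioned on $E$, decompose

$$Q=q(Q_B+Q_{B'})+r(Q_H+Q_{H'})+\text{a nonnegative remainder}.$$

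Generate each $p_j$ accordingly. With probability $2q$, draw one point from each of $Q_B$ and $Q_{B'}$, and choose between them by a fair sign. With probability $2r$, do the same with $Q_H$ and $Q_{H'}$. Otherwise draw from the normalized remainder.

Condition on everything except the signs. The sum in (11) becomes a constant plus two independent signed sums $\Sigma_1$ and $\Sigma_2$. They have $R_1\sim\mathrm{Bin}(n-1,2q)$ and $R_2\sim\mathrm{Bin}(n-1,2r)$ terms. By the slope bounds, the coefficients of $\Sigma_1$ have absolute values between $1/(C'\sqrt n)$ and $C'/\sqrt n$. Those of $\Sigma_2$ have absolute values at least $1/C$.

Split $\Sigma_1$ into two halves whose sizes differ by at most one. Each half has mean zero and variance at most $C'$. If $\Sigma_1$ falls in a translate $J'$ of $J$ at distance $d$ from zero, then one half has absolute value at least $d/2$. Apply Chebyshev's inequality to that half and (9) to the other. This gives

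$$\mathrm P(\Sigma_1\in J')\le\frac{C'}{(1+d^2)\sqrt{R_1+1}}.$$

By (9), $\Sigma_2$ falls in any unit interval with probability at most $C/\sqrt{R_2+1}$. Summing over unit intervals, the conditional probability in (11) is at most $C'/\sqrt{(R_1+1)(R_2+1)}$. Now $\mathrm E[1/(R_1+1)]\le1/(2qn)$ and $\mathrm E[1/(R_2+1)]\le1/(2rn)$. The Cauchy–Schwarz inequality proves (11).

Given $p_i=t$, we have $c_i=-t+\sum_{j\ne i}\xi_t(p_j)$, and $\Gamma(t)$ is not random. So (11) bounds the expected number of bad instances by

$$nLq\cdot\frac{C'}{n\sqrt q}=C'L\sqrt q\to0.$$

The upper limit of the failure probability is therefore at most $C/K^2+CK/L$. Let $L\to\infty$ and then $K\to\infty$. ∎

### Proof of Theorem 8

We first show that for fixed $a<a'$, the number of $c_i$ in $[a,a')$ converges in law to a Poisson variable with mean $\Lambda(a'-a)$.

Let $B=[\tau-n^{-2/5},\tau+n^{-2/5}]$. Let $\mathcal F$ record which $p_j$ fall in $B$, together with the values of the others. The number of points in $B$ is $R=(2\varphi(\tau)+o_P(1))n^{3/5}$. Given $\mathcal F$, they are i.i.d. with density $(1+o(1))/|B|$, uniformly on $B$. Put $\bar c(t)=\mathrm E[c(t)\mid\mathcal F]$. Uniformly for $t\in B$,

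$$\operatorname{Var}(c(t)\mid\mathcal F)\le CRn^{-4/5}=o_P(1).$$

Almost everywhere, $c'(t)=-ht^{-2}\sum_{j:\,p_j>t}p_j$, and the points in $B$ contribute $o_P(n)$ to this sum. So $\bar c$ has slope $-n(d+o_P(1))$ throughout $B$, where

$$d=h\tau^{-2}\,\mathrm E[p;\,p>\tau]=\frac{\pi_1+hQ(p>\tau)}\tau.$$

Also $\bar c(\tau)=O_P(\sqrt n)=o_P(n^{3/5})$. Hence for each fixed $u$, with probability tending to one, there is an $\mathcal F$-measurable $t_u\in B$ with $\bar c(t_u)=u$. In probability, $c(t_u)\to u$ and $n(t_u-t_{u'})\to(u'-u)/d$.

For $u<u'$, the number of points between $t_{u'}$ and $t_u$ is binomial given $\mathcal F$. Its success probability tends to zero, and its mean tends to $\varphi(\tau)(u'-u)/d=\Lambda(u'-u)$. It is therefore asymptotically Poisson. By monotonicity of $c$, with probability tending to one, the number of $c_i$ in $[a,a')$ lies between these counts for $(u,u')=(a+\epsilon,a'-\epsilon)$ and $(a-\epsilon,a'+\epsilon)$. Letting $\epsilon\to0$ proves the claim.

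(a) The proof of Theorem 7 shows that $\tau_0\to\tau$ and $\sup_U|\Gamma_n-\Gamma|\to0$ in probability. Since $\Gamma$ is continuous at $\tau$, we get $\hat a\to a^*$ in probability. By Theorem 7, with probability tending to one, the disagreements are the instances with $c_i$ between $a$ and $\hat a$. By the claim, the limiting probability that some $c_i$ lies within $\epsilon$ of $a^*$ is at most $2\Lambda\epsilon$. We may therefore replace $\hat a$ by $a^*$, and the claim gives (a).

(b) With probability tending to one, the population rule is $S(c(\tau))$. By (10), $|c(\tau)|\to\infty$ in probability. Fix $T>4$. By Theorem 5, with probability tending to one, the rule disagrees with the optimum either on all instances with $c_i\in[4,T)$ or on all with $c_i\in[-T,-4)$. Both counts are asymptotically Poisson with mean $\Lambda(T-4)$. Let $T\to\infty$. ∎
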